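# Largest Unanimous Mechanisms Can Lose Almost All Consumers and Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary excludable public project problem with $n$ agents whose valuations are i.i.d. from a known prior. Wang *et al.* use neural networks to search the largest unanimous mechanisms, a restriction justified by technical assumptions that include demand monotonicity. We show that this restriction can cost almost everything. For every sufficiently large $n$, we construct a three-peak prior, depending on $n$, and a deterministic, strategy-proof, individually rational and exactly budget balanced mechanism. In expectation it serves $n-o(n)$ agents and attains a $1-o(1)$ fraction of the first-best welfare. Under the same prior, every largest unanimous mechanism serves $O(\sqrt n\ln^4 n)$ agents and attains an $O(\ln^4 n/\sqrt n)$ fraction of that welfare. These bounds extend to all ascending and all demand monotone mechanisms.

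For the probability of building, we prove a converse. Under any continuous prior, if a strategy-proof, individually rational and budget balanced mechanism builds with probability $\beta$, then some largest unanimous mechanism builds with probability at least $\beta^7/(600n)$.

## 1 Introduction

In the excludable public project problem, a group of agents must finance a project of fixed cost out of their own payments. A mechanism decides whether to build, who may use the project, and what each user pays. Two natural objectives are the **expected number of consumers** and the **expected social welfare**.

Wang *et al.* [15] (see also [14]) studied both objectives for i.i.d. valuations. They gave conditions under which the *serial cost sharing mechanism* [9] is optimal for a few agents, derived numerical upper bounds, and trained neural networks that improve on it for two-peak priors. All of this takes place within the family of *largest unanimous mechanisms*, also called Moulin mechanisms [10]. The justification is a characterization by Ohseto [13], which needs *demand monotonicity* and *access independence*. Wang *et al.* state these assumptions and describe them as minor. We ask how far their results could be improved by leaving this family.

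Earlier work suggests little room. Dobzinski *et al.* [2] showed that serial cost sharing is within a constant factor of the best truthful cost-recovering mechanism for worst-case social cost. Fu *et al.* [5] extended the lower bound to Bayesian incentive compatibility. Feldman *et al.* [4] studied auctions with known priors and no cost to recover, and found that ascending prices lose at most a factor doubly logarithmic in the number of maximal feasible sets. The closest work we know is by Massó *et al.* [7]. They showed that, beyond two agents, perturbations of serial cost sharing have strictly smaller worst-case welfare loss. Their budget requirement is only that there be no deficit, and their comparison involves no prior.

We show that, with a known prior, the room can be as large as possible. For all sufficiently large $n$, we give a mixture of three narrow normal distributions and a mechanism that we call the *sawtooth mechanism*. It is deterministic, and it is strategy-proof, individually rational and exactly budget balanced on every type profile. The project costs $1$, and the first-best welfare is $\frac12+o(1)$. Theorems 2 and 5 give the following comparison.

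| | Pr(build) | E(no. of consumers) | E(welfare) |
|---|---|---|---|
| Any largest unanimous mechanism | $O(\ln^4 n/\sqrt n)$ | $O(\sqrt n\ln^4 n)$ | $O(\ln^4 n/\sqrt n)$ |
| Sawtooth mechanism | $1-O(1/\ln n)$ | $n-O(n/\ln n)$ | $\ge\frac12-O(1/\ln n)$ |

The first row holds for every demand monotone mechanism, with or without access independence. It also holds for the Markov offer process behind the upper bounds of [15], and for the acyclic mechanisms of Mehta *et al.* [8]. No better training procedure for largest unanimous mechanisms can therefore close the gap.

The construction rests on three ideas.

*Pivotal sponsors:* We build only if the number of very high reports in one group reaches a quota. When the quota is met exactly, every such report is pivotal. Its author can then be charged a high price without anyone being excluded. An ascending mechanism has to remove many agents to find one who accepts that price.

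*A sawtooth quota:* The quota depends on the number of medium reports in a second group. As this number grows, the quota climbs in steps of one and then drops. A drop makes the medium agents pivotal, which raises money. A climb threatens strategy-proofness, and we must exclude the agents who could cause it. This is needed only when the quota is met exactly, which is when the sponsors can pay for it.

*Discounts from edge colorings:* The budget must also balance on all profiles between a drop and the next climb. We achieve this by assigning discounts through edge colorings of the Boolean lattice. This step is in the spirit of the hat-guessing technique of Aggarwal *et al.* [1].

We also limit how strong such an example can be. For every continuous prior, if some mechanism in our model builds with constant probability, then a weighted version of serial cost sharing builds with probability $\Omega(1/n)$ (Theorem 3). The worst-case loss in this regime is thus polynomial, with exponent between $1/2$ and $1$. We do not determine the exponent.

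The example is asymptotic and says nothing about the small instances in the experiments of [15]. Its prior has to depend on $n$: under a fixed continuous prior, serial cost sharing serves $n-o(n)$ agents by the law of large numbers. We make no claim about computational efficiency.

## 2 Model Description

There are $n\ge2$ agents and a project of cost $1$. The valuations $v_i\in[0,1]$ are i.i.d. with continuous CDF $F$, and $\overline F=1-F$ is the reliability function. A mechanism maps reports, measurably, to a set of consumers and payments $p_i\ge0$. Nonconsumers pay nothing and have utility $0$. A consumer has utility $v_i-p_i$. The project is built if there is at least one consumer. The social welfare is the sum of the utilities, and the *first-best* welfare is $E[\max(\sum_i v_i-1,0)]$.

We call a mechanism *feasible* if it is deterministic and has the following properties on every profile.

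- Strategy-proofness: no agent gains by misreporting.
- Individual rationality: all utilities are nonnegative.
- Budget balance: $\sum_i p_i=1$ whenever the project is built.

We use two standard facts. Under a strategy-proof mechanism, for fixed $v_{-i}$, whether $i$ consumes is nondecreasing in $v_i$, and her payment as a consumer is constant. Conversely, suppose that for each $v_{-i}$, either $i$ never consumes, or there is a price such that she consumes and pays that price exactly when $v_i$ reaches it. Then the mechanism is strategy-proof and individually rational.

## 3 Characterizations and Bounds

### 3.1 Demand Monotone Mech. Characterization

**Definition 1 (Largest unanimous mechanism [13]).** Each nonempty coalition $S$ has cost shares $c_i(S)\ge0$, $i\in S$, that sum to $1$. They satisfy $c_i(S)\ge c_i(T)$ for $i\in S\subseteq T$. The mechanism serves the largest $S$ with $v_i\ge c_i(S)$ for all $i\in S$ and charges these shares. If no such $S$ exists, it does not build.

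**Example 1 (Weighted serial cost sharing).** Given weights $w_i>0$, let $c_i(S)=w_i/\sum_{j\in S}w_j$. Equal weights give serial cost sharing.

A mechanism is *demand monotone* if

1. raising reports never removes a consumer, and
2. raising consumers' reports while lowering nonconsumers' reports leaves the set of consumers unchanged.

It is *access independent* if every agent, whatever the others report, can both obtain and avoid consumption.

**Theorem 1 ([13], as adapted in [15]).** A feasible mechanism that is demand monotone and access independent is weakly Pareto dominated by a largest unanimous mechanism.

Our proofs do not use Theorem 1. We work with the following larger family.

**Definition 2 (Ascending mechanism).** The mechanism makes finitely many offers, adaptively and possibly at random. From an offer $c$ to agent $i$, it learns only whether $v_i\ge c$. An agent who rejects an offer is removed and cannot consume. Each consumer pays at most the highest offer she accepted, or $0$ if she received none. Payments sum to $1$ if the project is built.

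A largest unanimous mechanism is ascending: offer $c(S)$ to the remaining set $S$, remove those who reject, and repeat. The next proposition is a version of the standard argument behind Theorem 1. We include it to show that access independence plays no role in our bound.

**Proposition 1.** For every feasible demand monotone mechanism, there is an ascending mechanism that builds whenever it does.

*Proof.* Let $\mathbf 1_S$ be the profile that is $1$ on $S$ and $0$ elsewhere. Call a nonempty set $S$ *viable* if all its members consume at $\mathbf 1_S$, and let $c_i(S)$ be their payments there. These sum to $1$, since agents who report $0$ pay nothing. By condition 1, a union of viable sets is viable.

Let $S\subseteq T$ be viable and let $i\in S$. Any report above $c_i(S)$ makes $i$ a consumer against $\mathbf 1_{S\setminus\{i\}}$, and hence against $\mathbf 1_{T\setminus\{i\}}$. So $c_i(T)\le c_i(S)$.

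The ascending mechanism repeatedly offers $c(T)$ to the largest viable set $T$ of remaining agents, and builds if all accept. Suppose that the original mechanism serves $S\neq\emptyset$ at $v$. By condition 2, $S$ is viable, and each $i\in S$ consumes when she reports $v_i$ against $\mathbf 1_{S\setminus\{i\}}$. Hence $v_i\ge c_i(S)$. By induction, $T$ always contains $S$ and no member of $S$ rejects. So the ascending mechanism builds. ∎

### 3.2 Three-Peak Distribution Analysis

Let $n$ be sufficiently large and let $\ell=\lceil\ln n\rceil$. Let $M$ be the largest power of two with $72\ell^6M^2\le n$. Define the integers
$$
\lambda=\ell^2M,\qquad \Delta=12\ell\lambda,\qquad g=6\lambda\Delta,\qquad H=\frac{3g}{M}=18\ell^2\Delta .
$$
Then
$$
M=\Theta(\sqrt n/\ell^3),\qquad \Delta=\Theta(\sqrt n),\qquad g=72\ell^5M^2\le \frac n\ell,\qquad \Delta^2=2\ell g. \tag{1}
$$

Whenever we use these parameters, **we measure money in units of $1/(n+\Delta)$**. The project then costs $n+\Delta$, and types lie in $[0,n+\Delta]$. Welfare in theorem statements remains on the original scale.

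**Definition 3 (Three-peak distribution).** Let $q=\frac12-\frac{\ell}{\Delta}$ and $r=\frac{\ell}{g}$. Agent $i$'s peak $b_i$ equals $1$, $2$ or $H$, with probabilities $1-q$, $q-r$ and $r$. Her valuation is normal with mean $b_i+\frac1{2n}$ and standard deviation $n^{-2}$, restricted to the type space.

This distribution has a smooth positive density. It is within total variation distance $n^{-3}$ of the law of
$$
v_i=b_i+\xi_i,\qquad \xi_i\in[0,1/n]\text{ independent of }b_i, \tag{2}
$$
obtained by conditioning each peak on $[b_i,b_i+1/n]$. On the original scale, every quantity we evaluate lies in $[0,n]$. Passing to (2) therefore changes its expectation by at most $1/n$, and we use (2) in the proofs.

**Theorem 2.** Under the three-peak distribution, every ascending mechanism and every feasible demand monotone mechanism builds with probability $O(\ln^4n/\sqrt n)$. Its expected number of consumers is $O(\sqrt n\ln^4n)$, and its expected welfare is $O(\ln^4n/\sqrt n)$.

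*Proof.* For the probability of building, Proposition 1 lets us assume that the mechanism is ascending. Condition on its random choices and on all the $\xi_i$. We reveal the peaks only as needed.

- When an offer to $i$ first exceeds $1+\xi_i$, we run her *first test*: is $b_i\ge2$?
- When an offer to $i$ first exceeds $2+\xi_i$, and she has passed the first test, we run her *second test*: is $b_i=H$?

One offer may trigger both tests. The tests determine all answers, and an agent who fails a test is removed. Given the past, a first test is passed with probability $q$ and a second with probability $r/q$. We may thus read the results from two infinite i.i.d. sequences.

Give each agent a credit. It starts at $1$, becomes $2$ when she passes the first test, becomes $H$ when she passes the second, and becomes $0$ when she fails either. She pays at most her credit plus $1/n$. The total credit is $n+W+W'$, where

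- $W$ is a random walk with steps $+1$ (probability $q$) and $-1$;
- $W'$ is a random walk with steps $H-2$ (probability $r/q$) and $-2$.

Building requires $W+W'\ge\Delta-1$. So either $W$ reaches $\Delta-1$ or $W'$ becomes positive.

By the gambler's ruin formula, the first event has probability at most
$$
\Big(\frac q{1-q}\Big)^{\Delta-1}\le e^{-4\ell(\Delta-1)/\Delta}\le e^{-2\ell}.
$$
The second event requires the fraction of passes among the first $m$ second tests to exceed $2/H$ for some $m$. These running averages form a nonnegative backward martingale with mean $r/q$. By Doob's maximal inequality, the probability is at most
$$
\frac{rH}{2q}=\frac{3\ell}{2qM}.
$$
Hence $\Pr(\text{build})=O(\ell/M)=O(\ln^4n/\sqrt n)$.

The expected number of consumers is at most $n\Pr(\text{build})$. Since $v_i\le3+H\cdot\mathbf 1[b_i=H]$, the expected welfare on the original scale is at most $3\Pr(\text{build})+rH=O(\ell/M)$. ∎

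### 3.3 A Bound for All Distributions

This subsection uses the original scale and is independent of the parameters above.

**Theorem 3.** Let $n\ge2$ and let $F$ be continuous. If a feasible mechanism builds with probability $\beta$, then some weighted serial cost sharing mechanism builds with probability at least $\beta^7/(600n)$.

We first show that every feasible mechanism obeys the square root of the Chernoff bound for posted prices. The proof applies Myerson's revenue formula [11] along a path of priors.

**Lemma 1.** For continuous $F$ and $\theta>0$, let
$$
\Lambda(\theta)=\max_{p\ge0}\ \ln\big(1+\overline F(p)(e^{\theta p}-1)\big).
$$
Every feasible mechanism builds with probability at most $e^{(n\Lambda(\theta)-\theta)/2}$.

*Proof.* Let $a=\Lambda(\theta)/\theta>0$. For $0\le s\le\theta/2$ and $p\ge a$, define
$$
G_s(p)=\frac{e^{\theta a}-1}{e^{\theta p}-1}\,e^{s(p-a)},\qquad h_s(p)=-\frac{\partial}{\partial p}\ln G_s(p)=\frac{\theta}{1-e^{-\theta p}}-s .
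$$
Since $\frac1{1-e^{-x}}\ge\frac1x+\frac12$ for $x>0$, we have $h_s(p)\ge1/p$. So $G_s$ is the reliability function of a distribution on $[a,\infty)$. Its density is $h_sG_s$, and its virtual value $\varphi_s(p)=p-1/h_s(p)$ is nonnegative. Differentiation gives
$$
-\frac{\partial}{\partial p}\big(pG_s\big)=\varphi_s\,h_sG_s,\qquad \frac{\partial}{\partial s}\ln(h_sG_s)=\varphi_s-a. \tag{3}
$$

The definition of $\Lambda$ gives $\overline F\le G_0$ on $[a,\infty)$. Hence the nondecreasing map
$$
T(u)=\inf\{x\ge0:F(x)\ge1-G_0(u)\}
$$
satisfies $T(u)\le u$. It carries the distribution $G_0$ to the prior.

Draw $u_1,\dots,u_n$ independently from $G_s$, and run the mechanism on $(T(u_1),\dots,T(u_n))$. Let $\mathcal B$ be the event that it builds and let $\beta(s)=\Pr(\mathcal B)$. We must bound $\beta(0)$.

Fix $u_{-i}$, and suppose that $i$ consumes for some $u_i$. Let $\tau$ be the infimum of such $u_i$. She consumes whenever $u_i>\tau$. Her constant payment is at most $T(u_i)\le u_i$ for all these $u_i$, so it is at most $\tau$. By (3) and $\varphi_s\ge0$,
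$$
E[p_i\mid u_{-i}]\le\tau G_s(\tau)=E\big[\varphi_s(u_i)\mathbf 1[u_i>\tau]\big]\le E[\varphi_s(u_i)\mathbf 1_{\mathcal B}\mid u_{-i}].
$$
The inequality between the outer terms also holds if she never consumes. Summing over $i$ and using the budget constraint,
$$
\beta(s)\le E\Big[\sum_ip_i\Big]\le E\Big[\mathbf 1_{\mathcal B}\sum_i\varphi_s(u_i)\Big]. \tag{4}
$$
The densities are $O(e^{-\theta p/2})$ uniformly in $s$, so we may differentiate $\beta(s)$ under the integral. By (3) and (4),
$$
\beta'(s)=E\Big[\mathbf 1_{\mathcal B}\sum_i(\varphi_s(u_i)-a)\Big]\ge(1-na)\,\beta(s).
$$
Thus $1\ge\beta(\theta/2)\ge\beta(0)\,e^{(1-na)\theta/2}$. ∎

We also need the sharp form of Feige's inequality [6, 12]. If $Z_1,\dots,Z_m$ are independent and nonnegative, with means at most $\mu>0$, then
$$
\Pr\big(Z_1+\dots+Z_m<(m+1)\mu\big)\ge 1/e. \tag{5}
$$
Feige's original constant $1/13$ [3] would change only the numbers $7$ and $600$ in Theorem 3.

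*Proof of Theorem 3.* Assume $\beta>0$. Choose $b$ with $\overline F(b)=\beta/(2n)$, and let $L=2\ln(2/\beta)$. Under the prior conditioned on $v_i<b$, the mechanism builds with probability at least $\beta/2$. In particular, individual rationality gives $b>1/n$.

Let $d(z,y)$ be the relative entropy of $\mathrm{Bernoulli}(z)$ with respect to $\mathrm{Bernoulli}(y)$. For $x\ge0$ and $0<y\le1$,
$$
\ln\big(1+y(e^x-1)\big)=\max_{y\le z\le1}\big(xz-d(z,y)\big).
$$
Consider the set
$$
K=\big\{\big(pz,\ d(z,\overline F(p))\big):\ 0\le p\le b,\ \overline F(p)\le z\le1\big\}.
$$
It is compact, because $\overline F$ is continuous and positive on $[0,b]$. The reliability function of the conditioned prior is at most $\overline F$ and vanishes beyond $b$. Lemma 1, applied to that prior, therefore gives
$$
\max_{(x,y)\in K}(\theta x-y)\ge\frac{\theta-L}{n}\qquad\text{for all }\theta\ge0, \tag{6}
$$
where the case $\theta=0$ is trivial.

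We claim that the convex hull of $K$ meets the quadrant $\{x\ge1/n,\ y\le L/n\}$. Otherwise strict separation gives $\alpha,\gamma\ge0$ with $\max_K(\alpha x-\gamma y)<(\alpha-\gamma L)/n$. By compactness we may increase $\gamma$ slightly, so that $\gamma>0$. This contradicts (6) at $\theta=\alpha/\gamma$. Hence there is a finitely supported distribution of pairs $(p,z)$ with
$$
p\le b,\qquad E[pz]\ge1/n,\qquad E\big[d(z,\overline F(p))\big]\le L/n .
$$

For each agent $i<n$, draw an independent pair $(w_i,z_i)$ from this distribution and offer her $w_i$. Let $Y_i=w_i$ if she accepts and $Y_i=0$ otherwise. Under the true law $P$, she accepts with probability $\overline F(w_i)$. Let $Q$ be the law under which she accepts with probability $z_i$ instead. The relative entropy of $Q$ with respect to $P$ is at most $L$.

Under $Q$, the $n-1$ variables $b-Y_i$ are independent and nonnegative, with means at most $b-1/n$. By (5), the event
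$$
\mathcal E=\Big\{b+\sum_{i<n}Y_i>1\Big\}
$$
has $Q(\mathcal E)\ge1/e$. The data processing inequality gives $Q(\mathcal E)\ln\frac1{P(\mathcal E)}\le L+\ln2$. So $P(\mathcal E)\ge(\beta^2/8)^e$.

Offer $w_n=b$ to agent $n$. The accepted offers then exceed $1$ in total with probability at least
$$
\frac{\beta}{2n}\Big(\frac{\beta^2}{8}\Big)^e\ge\frac{\beta^7}{600n}.
$$
Fix a vector $w$ that does at least this well. Replace any zero entry by $b$, which cannot decrease the accepted total. Whenever $S=\{i:v_i\ge w_i\}$ has $\sum_{j\in S}w_j>1$, its members can afford the shares $w_i/\sum_{j\in S}w_j$. Serial cost sharing with weights $w$ then builds. ∎

## 4 Mech. Design without Demand Monotonicity

We begin with a small example that is not feasible but shows where the extra money comes from.

**Example 2 (A random quota).** Let $n\ge5$ and $\delta=1/(4n)$. For this example, choose units in which the project costs $n+\delta$. A valuation is $2$ with probability $2/n$ and $1$ otherwise, plus independent uniform noise in $[0,\delta/(2n)]$. As in Theorem 2, an ascending mechanism builds only if the walk $W$ reaches $1$. This has probability at most $2/(n-2)$.

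Now draw a quota $\kappa$. It equals each of $2,\dots,n$ with probability $\delta$, and equals $1$ otherwise. Serve everyone if all reports are at least $1$ and at least $\kappa$ reports are at least $2$. Otherwise do not build. If exactly $\kappa$ reports are at least $2$, their authors pay $2$. All other consumers pay $1$.

For each $\kappa$, this rule is strategy-proof and individually rational. On a profile with all reports at least $1$ and $k\ge1$ high reports, the expected budget surplus is
$$
k\Pr(\kappa=k)-\delta\Pr(\kappa\le k)\ge0.
$$
The project is built with probability at least $\frac34(1-e^{-2})>\frac12$.

This lottery covers the cost only on average over $\kappa$. To obtain a feasible mechanism, we compute the quota from other agents' reports. From now on we use the parameters and units of Section 3.2.

### 4.1 Quota Function

Let $I=\{t\in\mathbb Z:|t-g/2|<\Delta\}$. For $t\in\mathbb Z$, define
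$$
\kappa_0(t)=\max\Big\{1,\ \max_{s\in\{1,2,4,\dots,M\}}\big(s-((-t)\bmod s\ell^2)\big)\Big\},
\qquad
\kappa(t)=\begin{cases}\kappa_0(t)&t\in I,\\ M&t\notin I.\end{cases}
$$
Thus $\kappa_0$ has a tooth of height at least $s$ at every multiple of $s\ell^2$, and $1\le\kappa_0\le\kappa\le M$. For $1\le k\le M$, let
$$
j_k(t)=\min\{j\ge0:\kappa(t-j)\ge k\}
$$
be the distance back to the last point where the quota was at least $k$.

**Lemma 2.** For all integers $t$ and all $1\le k\le M$:

(a) $\kappa(t+1)\le\kappa(t)+1$.

(b) $j_k(t)\le\min(2k\ell^2,\lambda)$.

(c) $j_k(t)\ge1$ if and only if $\kappa(t)<k$. In that case $t\in I$ and $j_k(t-1)=j_k(t)-1$.

*Proof.* When $t$ increases by one, each residue $(-t)\bmod s\ell^2$ decreases by at most one. So $\kappa_0$ satisfies (a). The numbers $g/2\pm\Delta$ are multiples of $\lambda=M\ell^2$, so $\kappa_0=M=\kappa$ at both. This gives (a) for $t\in I$, and (a) is trivial for $t\notin I$.

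For (b), let $s$ be the least power of two with $s\ge k$. Then $s\le\min(2k,M)$, and $\kappa\ge k$ at every multiple of $s\ell^2$. Part (c) follows from the definitions. ∎

### 4.2 Mechanism Structure

Split the agents by identity into groups $A$, $B$ and $R$ of sizes $g$, $g$ and $n-2g$. Group $A$ supplies the sponsors, group $B$ determines the quota, and group $R$ absorbs any surplus.

For $t\in I$, consider the bipartite graph that joins each $t$-element set $Z\subseteq B$ to the sets $Z\cup\{i\}$, $i\in B\setminus Z$. Its degrees are $g-t$ and $t+1$, both at most $g/2+\Delta$. By König's theorem, a bipartite graph of maximum degree at most $D$ has an edge coloring with $D$ colors in which edges sharing a vertex have different colors. For each $t\in I$, fix such a coloring with colors $1,\dots,g/2+\Delta$. Write $\chi(Z,i)$ for the color of the edge from $Z$ to $Z\cup\{i\}$.

**Definition 4 (Sawtooth mechanism).** Given the reports, let
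$$
X=\{i\in B:v_i\ge2\},\quad t=|X|,\qquad Y=\{i\in A:v_i\ge H\},\quad k=\min(|Y|,M).
$$
The project is built if and only if all $n$ reports are at least $1$ and $k\ge\kappa(t)$. In that case prices are set as follows.

- **Agent $i\in A$, when $\kappa(t)<M$.** Her price is $H$ if $|Y\setminus\{i\}|<\kappa(t)$, and $1$ otherwise.
- **Agent $i\in A$, when $\kappa(t)=M$.** Her price is $H$ if fewer than $M$ members of $Y$ have an index below $i$, and $1$ otherwise.
- **Agent $i\in B$.** Let $Z=X\setminus\{i\}$ and $j=j_k(|Z|)$. She gets a *discount* if $j\ge1$ and $\chi(Z,i)\le3\Delta j$. Her price is $1$ with a discount and $2$ without.

An agent in $A\cup B$ consumes and pays her price if her report reaches it. Let $\rho$ be the total collected from $A\cup B$. The first $n+\Delta-\rho$ agents of $R$ consume and pay $1$ each. Nobody else consumes.

By Lemma 2(c), the color $\chi(Z,i)$ is defined whenever it is used. Lemma 3 below shows that $R$ is large enough.

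### 4.3 Budget Balance and Incentives

**Lemma 3.** On every profile where the project is built, $2g+\Delta\le\rho\le6g$.

*Proof.* At most $M$ agents pay $H$. So $A$ pays at most $MH+g=4g$, and $B$ pays at most $2g$. For the lower bound there are three cases.

*Case 1: $\kappa(t)=M$.* The first $M$ members of $Y$ pay $H$ each. So $\rho\ge3g\ge2g+\Delta$.

*Case 2: $\kappa(t)<k$.* Every $i\in A$ has $|Y\setminus\{i\}|\ge k-1\ge\kappa(t)$. So $A$ pays $g$.

Let $j=j_k(t)$. By Lemma 2(c), we have $t\in I$, $j\ge1$ and $j_k(t-1)=j-1$. The members of $X$ correspond to edges that all end at $X$. Hence at most $3\Delta(j-1)$ of them get a discount, and together they pay at least $2t-3\Delta(j-1)$.

The $g-t$ members of $B\setminus X$ correspond to edges that all start at $X$. Their colors are distinct, so they use all the colors except for
$$
(g/2+\Delta)-(g-t)=t-g/2+\Delta
$$
of them. By Lemma 2(b), $3\Delta j\le3\Delta\lambda=g/2$, so all the colors $1,\dots,3\Delta j$ are in the palette. Therefore at least $3\Delta j-(t-g/2+\Delta)$ members of $B\setminus X$ get a discount, and each of them pays $1$. In total $B$ pays at least
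$$
2t-3\Delta(j-1)+3\Delta j-(t-g/2+\Delta)=t+g/2+2\Delta\ge g+\Delta .
$$

*Case 3: $\kappa(t)=k<M$.* Here $|Y|=k\ge1$ and $t\in I$. The members of $Y$ pay $H$, and the other agents of $A$ pay $1$. So $A$ pays $g+k(H-1)$.

At most $3\Delta j_k(t-1)\le6k\ell^2\Delta$ members of $X$ get a discount, by Lemma 2(b). So $B$ pays at least $2t-6k\ell^2\Delta\ge g-2\Delta-6k\ell^2\Delta$. Since $H=18\ell^2\Delta$,
$$
\rho\ge2g-2\Delta+k(12\ell^2\Delta-1)\ge2g+\Delta. \qquad ∎
$$

**Theorem 4.** For all sufficiently large $n$, the sawtooth mechanism is feasible.

*Proof.* By Lemma 3 and (1), the integer $n+\Delta-\rho$ lies between $n-6g\ge0$ and $n-2g=|R|$. So the mechanism is well defined, and it collects exactly $n+\Delta$ whenever it builds.

Fix $i$ and $v_{-i}$. We verify the price condition of Section 2. If another agent reports less than $1$, then $i$ never consumes. Assume this is not the case.

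*Agent $i\in R$.* Her report affects none of $t$, $k$ and $\rho$. Either she never consumes, or she consumes at price $1$ exactly when $v_i\ge1$.

*Agent $i\in A$.* Neither $t$ nor the formula for her price depends on $v_i$. If the price is $1$, then at least $\kappa(t)$ other agents belong to $Y$. The quota is met without her, so she consumes exactly when $v_i\ge1$. If the price is $H$, then she can consume only when $v_i\ge H$, and all such reports lead to the same outcome.

*Agent $i\in B$.* Neither $k$ nor $Z=X\setminus\{i\}$ depends on $v_i$. If $k=0$, she never consumes. Otherwise the formula for her price does not depend on $v_i$. If the price is $2$, then she can consume only when $v_i\ge2$, and all such reports lead to the same outcome. If the price is $1$, then $\kappa(|Z|)<k$ by Lemma 2(c), and so $\kappa(|Z|+1)\le k$ by Lemma 2(a). The quota is met whether or not she belongs to $X$, so she consumes exactly when $v_i\ge1$. ∎

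Demand monotonicity fails when $\kappa(t)=k$ and $\kappa(t+1)=k+1$. An agent in $B\setminus X$ can then cancel the project by raising her report. She is a nonconsumer under both reports, so strategy-proofness is unaffected.

## 5 Performance

**Theorem 5.** Under the three-peak distribution, the sawtooth mechanism builds with probability $1-O(1/\ln n)$. Its expected number of consumers is $n-O(n/\ln n)$, and its expected welfare is at least $\frac12-O(1/\ln n)$. The first-best welfare is at most $\frac12+O(\ln^4n/\sqrt n)$.

*Proof.* Under (2), all reports are at least $1$. So the project is built whenever $Y\ne\emptyset$, $t\in I$ and $\kappa_0(t)=1$. We bound the probability that each of these fails.

First, $\Pr(Y=\emptyset)=(1-\ell/g)^g\le e^{-\ell}$.

Second, $t$ is binomial with mean $gq=g/2-\Delta/2$. By Hoeffding's inequality and (1),
$$
\Pr(t\notin I)\le2e^{-\Delta^2/(2g)}=2e^{-\ell}.
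$$

Third, let $\eta=O(1/\sqrt g)$ be the largest point probability of $t$. Each residue class modulo $m$ has probability at most $1/m+2\eta$. Indeed, at most two of its points are at distance less than $m$ from a fixed mode. By unimodality, the probability of any other point is at most the average over the $m$ consecutive integers that start there and run toward the mode. These blocks are disjoint.

If $\kappa_0(t)>1$, then for some $s\in\{2,4,\dots,M\}$, the number $t$ lies in one of $s-1$ fixed classes modulo $s\ell^2$. Hence
$$
\Pr(\kappa_0(t)>1)\le\sum_s s\Big(\frac1{s\ell^2}+2\eta\Big)\le\frac{\log_2M}{\ell^2}+4M\eta=O(1/\ell),
$$
where we used $M/\sqrt g=O(\ell^{-5/2})$. So $\Pr(\text{build})=1-O(1/\ell)$.

When the project is built, the first $n-6g\ge n-6n/\ell$ agents of $R$ consume at price $1$. This gives the number of consumers. Under (2), their valuations are independent of the decision to build, and each is at least $2$ with probability $q$. All utilities are nonnegative. So the expected welfare on the original scale is at least
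$$
\Pr(\text{build})\cdot\frac{(n-6g)\,q}{n+\Delta}=\frac12-O(1/\ell).
$$
Finally, the first-best welfare is at most
$$
\frac{E\big[\sum_i(v_i-1)\big]}{n+\Delta}\le q+rH+\frac1n\le\frac12+O(\ell/M). \qquad ∎
$$

Theorems 2, 4 and 5 establish the table in the introduction. Together with Theorem 3, they give the following.

**Corollary 1.** Consider the continuous priors under which some feasible mechanism for $n$ agents builds with probability at least $\frac12$. Let $\gamma_n$ be the infimum, over these priors, of the best probability of building among largest unanimous mechanisms. Then $\gamma_n=\Omega(1/n)$ and $\gamma_n=O(\ln^4n/\sqrt n)$.

The proof of Theorem 3 uses the budget constraint only in (4) and to obtain $b>1/n$. Both steps remain valid for lotteries that cover the cost in expectation on every profile, and for those lotteries Example 2 shows that the order $1/n$ is tight. Any improvement of the lower bound on $\gamma_n$ must therefore use more than cost recovery in expectation.
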